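# INDUCTIVE INFERENCE FROM SOME POSITIVE AND SOME NEGATIVE DATA

Claude

*Autonomous unpublished manuscript*

**Keywords:** Formal languages, computational learning, identification in the limit, incomplete data, telltale sets

## 1. Introduction

In Gold's model of inductive inference [8], a machine reads an infinite stream of facts about an unknown language and must eventually settle on a correct description of it. What can be inferred depends on which facts are guaranteed to appear. For indexed families of recursive languages, Angluin [1] characterizes inference from all positive facts by means of finite *telltale sets*. Motoki [13] extends this characterization to the case where an advisor also guarantees some negative facts, and where any further true facts may be added.

Later extensions include the study of Motoki's protocol for classes of recursively enumerable (r.e.) languages by Baliga, Case and Jain [2], and a version of Angluin's theorem for r.e. families by de Jongh and Kanazawa [5]. These still assume that every positive fact appears. Without that assumption, several particular settings have been studied. Finite sets of guaranteed facts lead to characteristic sets and non-clashing teaching [6, 10]. Fulk and Jain [7] compare models of incomplete and noisy data. Kleinberg and Wei [11] give a topological characterization for partial enumerations, where the final guess need only lie between the data and the unknown language. For learners that need not be computable, Baltag, Gierasimczuk and Smets [3] give a general criterion in terms of countable locally closed partitions of the space of all possible data.

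In this paper we remove the hypothesis "all positive data" from Motoki's theorem. Our results concern indexed families of recursive languages.

1. We characterize computable inference under every requirement on the set of presented facts that is preserved when true facts are added (Theorem 3.1). For r.e. advisors and families without repetitions, the characterization uses just one computable finite set of facts per language (Corollary 3.2).
2. We deduce that the telltale criterion remains exact for r.e. advisors that omit at most a fixed number of positive facts. The same argument covers arbitrary advisors that omit none, which is Motoki's theorem (Theorem 4.1).
3. We show that no criterion of that form survives when the number of omitted positive facts is finite but unbounded. For one fixed family of regular languages and recursive advisors of this kind, inferability is $\Pi^1_1$-complete, and the least oracle that permits inference can be $\emptyset^{(\alpha)}$ for any recursive ordinal $\alpha$ (Theorem 4.3).

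The new feature of the characterization is that telltale sets are demanded for arbitrary languages compatible with the guaranteed facts, including languages outside the family. The third result shows that some quantifier over infinite objects is unavoidable.

## 2. Preliminaries

Section 2.1 fixes notation and recalls Motoki's theorem. Section 2.2 defines the general model.

### 2.1. Inductive inference from all positive and some negative data

Let $\Sigma$ be a finite nonempty alphabet, and list $\Sigma^*$ effectively as $w_1,w_2,\ldots$. A *fact* is an element of $\Sigma^*\times\{0,1\}$. The set of true facts about a language $X\subseteq\Sigma^*$ is

$$D(X)=(X\times\{1\})\cup(\bar X\times\{0\}).$$

Facts with label 1 are *positive*, and the others are *negative*. The *content* of a sequence of facts is the set of its terms.

Two languages *agree up to $n$* if they contain the same strings among $w_1,\ldots,w_n$. We write $X_m\to X$ if, for each $n$, almost all $X_m$ agree with $X$ up to $n$. Here "almost all" means all but finitely many. In that case a fact belongs to $D(X)$ exactly when it belongs to almost all $D(X_m)$. By compactness, every sequence of languages has a convergent subsequence.

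Throughout, $L_0,L_1,\ldots$ is an *indexed family of recursive languages*: the relation $w\in L_i$ is decidable in $w$ and $i$. Repetitions are allowed unless we exclude them. We put $D_i=D(L_i)$.

An *inference machine* is a total computable function $M$ from finite sequences of facts to indices. It *identifies $L_i$ from* an infinite sequence if its values on the initial segments converge to some $j$ with $L_j=L_i$. [Totality is no restriction. Given a machine that requests inputs and emits guesses at its own pace, simulate $n$ steps on an input of length $n$ and return its latest guess, or 0 if there is none.] A procedure that *enumerates* a finite set need not halt.

**Theorem 2.1** [13]. *Let the languages $L_i$ be nonempty, and let $N(i)\subseteq\bar L_i$ for every $i$. The following are equivalent.*

*(a) Some machine identifies each $L_i$ from every infinite sequence whose content lies between $(L_i\times\{1\})\cup(N(i)\times\{0\})$ and $D_i$.*

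*(b) Finite sets $T_i\subseteq L_i$ can be enumerated uniformly in $i$ so that $L_j=L_i$ whenever $T_i\subseteq L_j\subseteq L_i$ and $N(j)\cap L_i=\emptyset$.*

Angluin's theorem is the case where every $N(i)$ is empty.

### 2.2. Inductive inference from some positive and some negative data

A *data scheme* specifies, for each language $L$ of the family, a collection of nonempty subsets of $D(L)$, called *adequate for $L$*. We require that $D(L)$ be adequate, and that $S'$ be adequate whenever $S$ is adequate and $S\subseteq S'\subseteq D(L)$. No effectiveness is assumed.

A *presentation* of $L$ is an infinite sequence whose content is adequate for $L$. The family is *inferable* under the scheme if one machine identifies each of its languages from every presentation of that language.

An *advisor* is a function $A$ with $\emptyset\ne A(i)\subseteq D_i$ for every $i$. It defines the scheme in which $S\subseteq D(L)$ is adequate for $L$ if $A(i)\subseteq S$ for some $i$ with $L_i=L$. We then speak of inference *from $A$*. The advisor is *r.e.* or *recursive* if the set $\{(i,f)\mid f\in A(i)\}$ is so. We say that $A(i)$ *omits* the positive facts in $(L_i\times\{1\})-A(i)$.

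Theorem 2.1 concerns advisors that omit no positive facts. Schemes also cover requirements in which no particular fact is guaranteed, such as the requirement that the labeled strings have lower density at least $1/2$.

Our characterization uses two further notions.

We say that $k$ *undercuts* $l$ if $L_k\ne L_l$ and $D_k\cap D_l$ is adequate for $L_k$. Thus some presentation of $L_k$ never refutes $L_l$. Following the terminology of [10], a *clash* is a pair of indices that undercut each other. A *tie-breaker* is a total computable function $t$ such that

$$t(k,l,n)=t(l,k,n)\in\{k,l\},$$

and such that $t(k,l,n)=k$ for almost all $n$ whenever $k$ undercuts $l$. If a tie-breaker exists, there is no clash.

A *clue system* is a set of pairs $(j,U)$, called *clues*, in which $U$ is a finite subset of $D_j$. Relative to such a system, a set $S$ of facts *suggests* $j$ if $U\subseteq S$ for some clue $(j,U)$.

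## 3. Sufficiency of partial data

The following theorem applies to every data scheme.

**Theorem 3.1.** *An indexed family of recursive languages is inferable under a data scheme if and only if there exist a tie-breaker and an r.e. clue system satisfying the following conditions for every $i$.*

**(C1)** *Every set adequate for $L_i$ suggests some index of $L_i$.*

**(C2)** *For every language $X\subseteq\Sigma^*$ such that $D_i\cap D(X)$ is adequate for $L_i$, there is a finite set $T\subseteq D(X)$ such that $D_i\cap D(X)$ suggests only finitely many $j$ with $T\subseteq D_j$.*

In (C2), the language $X$ need not be recursive, and $T$ need not be found effectively. Taking for $T$ the true facts about $w_1,\ldots,w_m$ for $m=1,2,\ldots$, we obtain the following restatement.

> $(*)$ Condition (C2) fails for $i$ exactly when there are a language $X$ and indices $j_1<j_2<\cdots$ such that $L_{j_m}\to X$, and $D_i\cap D(X)$ is adequate for $L_i$ and suggests every $j_m$.

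**Proof.** ($\Leftarrow$) Let $t$ be a tie-breaker, and let $C^{(n)}$ be the set of clues enumerated in $n$ steps. Consider the following machine.

```
for n := 1 to ∞ do
  begin
    read another fact, and let F_n be the set of facts read so far;
    K_n := { j ≤ n | F_n ⊆ D_j, and U ⊆ F_n for some (j,U) in C^(n) };
    W_n := { k in K_n | for every l in K_n,
                 L_k and L_l agree up to n, or t(k,l,n) = k };
    if W_n is nonempty then output min W_n else output 0
  end
```

Fix a presentation of $L_i$ with content $S$.

We first show that $\bigcup_n K_n$ is finite. Otherwise there are $j_1<j_2<\cdots$ and stages $n_m$ with $j_m\in K_{n_m}$. Since $n_m\ge j_m$, these stages tend to infinity. After passing to a subsequence, we may assume that $L_{j_m}\to X$ for some language $X$.

Each fact of $S$ belongs to $F_{n_m}$, and hence to $D_{j_m}$, for almost all $m$. Therefore $S\subseteq D_i\cap D(X)$. The set $S$ is adequate for $L_i$ and suggests every $j_m$, so $D_i\cap D(X)$ has both properties too. By $(*)$, this contradicts (C2).

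For each fixed $j$, the truth value of $j\in K_n$ is eventually constant. As the union is finite, for all large $n$ the set $K_n$ equals

$$K=\{j\mid S\subseteq D_j\text{ and }S\text{ suggests }j\}.$$

By (C1), $K$ contains an index of $L_i$. Suppose that $k,l\in K$ and $L_k=L_i\ne L_l$. Then $S\subseteq D_k\cap D_l$, so $k$ undercuts $l$. For all large $n$, therefore, $t(k,l,n)=k$, and $L_k$ and $L_l$ do not agree up to $n$. Since $K$ is finite, $W_n$ eventually consists of exactly the indices of $L_i$ in $K$. The machine converges to the least of them.

($\Rightarrow$) Let $M$ infer the family. Replace $M(\sigma)$ by the least $k$ such that $L_k$ and $L_{M(\sigma)}$ agree up to the length of $\sigma$. After this change, $M$ converges on every presentation of $L_i$ to the *least* index of $L_i$.

To define a tie-breaker, fix $k$ and $l$. Let $\gamma_r$ list, in the order of their strings, the facts of $D_k\cap D_l$ about $w_1,\ldots,w_r$. Put $g_n=M(\gamma_1\gamma_2\cdots\gamma_n)$. If exactly one of $L_k,L_l$ agrees with $L_{g_n}$ up to $n$, let $t(k,l,n)$ be the corresponding member of $\{k,l\}$. Otherwise let it be $\min\{k,l\}$.

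This function is computable and symmetric. If $k$ undercuts $l$, then $\gamma_1\gamma_2\cdots$ is an infinite sequence with content $D_k\cap D_l$, and so is a presentation of $L_k$. Hence $g_n$ converges to an index of $L_k$, and $t(k,l,n)=k$ for almost all $n$.

Next let $\sigma_0,\sigma_1,\ldots$ be an effective list of all finite sequences of facts. For finite $U\subseteq D_j$, declare $(j,U)$ to be a clue if the following holds:

> For every $r\le j$ such that the content of $\sigma_r$ is contained in $D_j$, there is a finite sequence $\tau$ of facts from $U$ with $M(\sigma_r\tau)=j$.

[This is a finite conjunction of r.e. conditions, obtained effectively from $j$ and $U$. The clue system is therefore r.e.]

To prove (C1), let $S$ be adequate for $L_i$, and let $j$ be the least index of $L_i$. Suppose that $r\le j$ and that the content of $\sigma_r$ lies in $D_j$. Then $\sigma_r$ followed by an infinite listing of $S$ is a presentation of $L_i$. Thus $M(\sigma_r\tau_r)=j$ for some finite sequence $\tau_r$ of facts from $S$. If $U$ is the union of the contents of these finitely many $\tau_r$, then $(j,U)$ is a clue and $U\subseteq S$.

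To prove (C2), we use a diagonal construction in the manner of Blum and Blum [4]. Suppose that (C2) fails for $i$ and $X$. Put $S=D_i\cap D(X)$, and list $S$ as $f_1,f_2,\ldots$, with repetitions if necessary. We define finite sequences $\rho_m$ of facts from $S$, starting with the empty sequence $\rho_0$.

Given $\rho_{m-1}$, choose $r$ with $\sigma_r=\rho_{m-1}f_m$. The content $T$ of $\sigma_r$ is a finite subset of $D(X)$. Since (C2) fails, there is a clue $(j,U)$ such that

$$j\ge\max\{r,m\},\qquad T\subseteq D_j,\qquad U\subseteq S.$$

By the definition of a clue, $M(\sigma_r\tau)=j$ for some finite sequence $\tau$ of facts from $U$. Put $\rho_m=\sigma_r\tau$.

The sequences $\rho_m$ are initial segments of one infinite sequence with content $S$. This is a presentation of $L_i$. But $M(\rho_m)\ge m$ for every $m\ge1$, so $M$ does not converge on it, a contradiction. □

For an r.e. advisor and a family without repetitions, the tie-breaker is automatic once clashes are excluded, and one clue per language is enough.

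**Corollary 3.2.** *Let the family have no repetitions, and let $A$ be an r.e. advisor. The family is inferable from $A$ if and only if there is no clash and some algorithm, given $j$, halts with a finite set $U_j\subseteq A(j)$ so that the following holds.*

*For every $i$ and every language $X$ with $A(i)\subseteq D(X)$, there is a finite set $T\subseteq D(X)$ such that, for all $j$,*

$$T\subseteq D_j\ \text{ and }\ U_j\subseteq D_i\cap D(X)\quad\text{imply}\quad L_j=X. \tag{1}$$

**Proof.** Without repetitions, $D_i\cap D(X)$ is adequate for $L_i$ exactly when $A(i)\subseteq D(X)$. At most one $L_j$ equals $X$, and finitely many other languages can be excluded by enlarging $T$. So the stated condition is equivalent to (C2) for the clue system $\{(j,U_j)\mid j\ge0\}$.

($\Leftarrow$) This system is r.e. and satisfies (C1). It remains to find a tie-breaker. Given $k<l$, enumerate $A(k)$ and $A(l)$ until a fact outside $D_k\cap D_l$ appears. One does appear, since there is no clash. If it came from $A(l)$, then $l$ does not undercut $k$, and we put $t(k,l,n)=k$ for all $n$. Otherwise $k$ does not undercut $l$, and we put $t(k,l,n)=l$. Complete the definition by symmetry and by $t(k,k,n)=k$.

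($\Rightarrow$) Take the clue system of Theorem 3.1. Given $j$, search for a clue $(j,U_j)$ with $U_j\subseteq A(j)$. The search halts by (C1). Discarding all other clues preserves (C2). □

Both proofs relativize to any oracle. Every function is computable in some oracle, so deleting the effectiveness requirements gives the corresponding characterizations for arbitrary learners.

The next example shows that these criteria reach beyond telltale sets. Here and in Section 4 we write

$$P_n=\{(a,1),(a^2,1),\ldots,(a^n,1)\}.$$

**Example 3.3.** Let $\Sigma=\{a,b\}$, and for $n\ge1$ define

$$
\begin{aligned}
L_0&=\{a\}^+, & A(0)&=L_0\times\{1\},\\
L_n&=\{a,\ldots,a^n\}\cup\{b^m\mid 1\le m<n\}, & A(n)&=P_n\cup\{(b^n,0)\}.
\end{aligned}
$$

There is no clash, because $A(0)\not\subseteq D_k$ and $A(l)\not\subseteq D_k$ for $1\le k<l$. Take $U_0=\emptyset$ and $U_n=A(n)$ for $n\ge1$. We check (C2).

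If $i\ge1$, then $D_i$ suggests only indices $j\le i$. Let $i=0$, and let $X$ be any language. Either $D(X)$ suggests only the index 0, or it contains some $(b^n,0)$ with $n\ge1$. In the second case $T=\{(b^n,0)\}$ is contained in $D_j$ only for $j\le n$. Hence the family is inferable from $A$.

On the other hand, every finite $T\subseteq A(0)$ is contained in $D_n$ for large $n$, while $A(n)\subseteq D_0$. So no finite part of $A(0)$ is a telltale set, and replacing $A(0)$ by a finite part always creates a clash. This differs from inference from all positive data, where telltale sets exist exactly when a non-clashing assignment of finite sets of positive facts exists [14, 12].

## 4. Limits of telltale sets

We now ask how many positive facts may be omitted before the telltale criterion fails. Theorem 2.1 is the case $d=0$ of the following result.

**Theorem 4.1.** *Let $d\ge0$, and let $A$ be an advisor such that every $A(i)$ omits at most $d$ positive facts. If $d=0$, put $E_i=L_i\times\{1\}$. If $d>0$, assume that $A$ is r.e., and put $E_i=A(i)$. The family is inferable from $A$ if and only if finite sets $T_i\subseteq E_i$ can be enumerated uniformly in $i$ so that, for all $i$ and $j$,*

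$$T_i\subseteq D_j\ \text{ and }\ A(j)\subseteq D_i\quad\text{imply}\quad L_j=L_i. \tag{2}$$

**Proof.** ($\Leftarrow$) The machine of [1, 13] works here. Let $F_n$ be the set of the first $n$ inputs, and let $T_g^{(n)}$ be the part of $T_g$ enumerated in $n$ steps. Output the least $g\le n$ with $T_g^{(n)}\subseteq F_n\subseteq D_g$, or 0 if there is none.

Suppose that the input has content $S$, where $A(i)\subseteq S\subseteq D_i$. An index $g$ passes the test at almost all stages if $T_g\subseteq S\subseteq D_g$, and fails at almost all stages otherwise. The index $i$ is of the first kind, so the machine converges to the least such $g$. Then $T_g\subseteq D_i$ and $A(i)\subseteq D_g$, and (2) gives $L_g=L_i$.

($\Rightarrow$) By Theorem 3.1, there is no clash, and there is an r.e. clue system satisfying (C1) and (C2). The sets $E_i$ are uniformly r.e., and so are the sets

$$J_i=\bigl\{j\ \bigm|\ D_i\text{ suggests }j,\ \ |(L_j-L_i)\cap\{w_1,\ldots,w_j\}|\le d\bigr\}.$$

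Let $E_i^{(m)}$ be the part of $E_i$ enumerated in $m$ steps. We claim that for each $i$ there is an $m$ such that

$$E_i^{(m)}\subseteq D_j\text{ holds for only finitely many }j\in J_i. \tag{3}$$

Otherwise choose $j_1<j_2<\cdots$ in $J_i$ with $E_i^{(m)}\subseteq D_{j_m}$, and pass to a subsequence with $L_{j_m}\to X$. Then $E_i\subseteq D(X)$, whence $|L_i-X|\le d$. Also $|X-L_i|\le d$, since $d+1$ elements of $X-L_i$ would contradict $j_m\in J_i$ for large $m$. If $d=0$, then $X=L_i$, and if $d>0$, then $A(i)=E_i$. In both cases $A(i)\subseteq D_i\cap D(X)$, so this intersection is adequate for $L_i$.

The languages $X$ and $L_i$ differ on finitely many strings. For large $m$, the language $L_{j_m}$ agrees with $X$ on all these strings, so $D_{j_m}\cap D_i$ contains no fact about them. Hence

$$D_{j_m}\cap D_i\subseteq D_i\cap D(X).$$

A clue through which $D_i$ suggests $j_m$ has all its facts in the left-hand side. Therefore $D_i\cap D(X)$ suggests almost all $j_m$. By $(*)$, this contradicts (C2), and the claim follows.

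Now enumerate $T_i$ as follows. For each $j\in J_i$, search for the first fact in the enumeration of $E_i$ that lies outside $D_j$, and put it into $T_i$ if it is found. Run these searches in parallel. If $m$ satisfies (3), all but finitely many of the searches return a member of $E_i^{(m)}$. Thus $T_i$ is finite.

To verify (2), assume that $T_i\subseteq D_j$ and $A(j)\subseteq D_i$. The second inclusion gives $|L_j-L_i|\le d$. By (C1), $A(j)$ suggests some $k$ with $L_k=L_j$, and therefore $k\in J_i$. Since $T_i\subseteq D_k$, the search for $k$ returned nothing. Hence $E_i\subseteq D_j$.

If $d=0$, we have obtained both $L_j\subseteq L_i$ and $L_i\subseteq L_j$. If $d>0$, we have $A(j)\subseteq D_i$ and $A(i)\subseteq D_j$, and the absence of clashes gives $L_j=L_i$. □

**Example 4.2.** The assumption that $A$ is r.e. cannot be dropped when $d=1$. Let $L_{2n}=\{a^n\}$ and $L_{2n+1}=\{a^n,b\}$, and let $Y$ be a set of natural numbers. Put $(a^n,1)$ into both $A(2n)$ and $A(2n+1)$. If $n\in Y$, add $(b,1)$ to $A(2n+1)$, and otherwise add $(b,0)$ to $A(2n)$.

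The clues $(2n,\{(a^n,1)\})$ and $(2n+1,\{(a^n,1)\})$ satisfy (C1). They satisfy (C2) because each $D_i$ suggests only two indices. The index $2n$ undercuts $2n+1$ if $n\in Y$, the reverse holds if $n\notin Y$, and there is no other undercutting. By Theorem 3.1, the family is inferable from $A$ exactly when $Y$ is computable in the limit. In particular, the tie-breaker in that theorem cannot be replaced by the mere absence of clashes.

For sets $T_i\subseteq A(i)$ satisfying (2), however, $(b,1)\in T_{2n+1}$ exactly when $n\in Y$, and $(b,0)\in T_{2n}$ exactly when $n\notin Y$. Such sets can be enumerated uniformly only if $Y$ is recursive.

Finally we drop the uniform bound $d$. Call an advisor *nearly positive* if each $A(i)$ omits only finitely many positive facts. A *tree* is a set of finite sequences of natural numbers that is closed under prefixes. We use two classical results.

* (Kleene; see [15].) There is a uniformly recursive sequence of trees $\Gamma_e$ such that $\{e\mid\Gamma_e\text{ has no infinite path}\}$ is $\Pi^1_1$-complete under many-one reductions.
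* (See [9, 15].) For every recursive ordinal $\alpha$, there is a recursive tree with exactly one infinite path, and this path is Turing equivalent to $\emptyset^{(\alpha)}$.

**Theorem 4.3.** *There is an indexed family without repetitions, consisting of $\{a\}^+$ and finite languages, with the following properties.*

*(a) The set of programs for recursive nearly positive advisors from which the family is inferable is $\Pi^1_1$-complete. This remains true if each $A(i)$ may contain at most one negative fact.*

*(b) For every recursive ordinal $\alpha$, there is a recursive nearly positive advisor $A$ such that, for every oracle $Z$, a machine with oracle $Z$ can infer the family from $A$ if and only if $\emptyset^{(\alpha)}\le_T Z$.*

**Proof.** Identify the positive integers with the finite sequences of natural numbers, by a computable bijection that numbers each sequence after its proper prefixes. Write $m\preceq n$ if $m$ is a prefix of $n$. Over $\Sigma=\{a,b,c\}$, let $L_0=\{a\}^+$, and for $n\ge1$ let

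$$L_n=\{a,\ldots,a^n\}\cup\{b^m\mid 1\le m<n,\ m\not\preceq n\}\cup\{c^m\mid m\preceq n\}.$$

For a recursive tree $\Gamma$, put $A_\Gamma(0)=L_0\times\{1\}$, and for $n\ge1$ put

$$
A_\Gamma(n)=
\begin{cases}
P_n\cup\{(b^n,0)\}&\text{if }n\in\Gamma,\\
P_n\cup\{(a^{n+1},0)\}&\text{if }n\notin\Gamma.
\end{cases}
$$

Obtain a second advisor $B_\Gamma$ by adding to $A_\Gamma(n)$, for each $n\in\Gamma$, the facts $(c^m,0)$ for all one-term extensions $m$ of $n$. Both advisors are recursive and nearly positive. As in Example 3.3, neither has a clash.

Let $A$ be either advisor, and let $U_j\subseteq A(j)$ be finite for every $j$. Enlarging the sets $U_j$ preserves (C2). So in applying Corollary 3.2 we may assume that $A_\Gamma(n)\subseteq U_n$ for all $n\ge1$.

*Claim.* Under this assumption, the clue system $\{(j,U_j)\}$ violates (C2) if and only if $\Gamma$ has an infinite path, with successive nodes $n_0,n_1,\ldots$, such that

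$$(c^{n_{r+1}},0)\notin U_{n_r}\quad\text{for infinitely many }r. \tag{4}$$

Suppose that (C2) fails, and take $i$, $X$ and $1\le j_1<j_2<\cdots$ as in $(*)$. For $i\ge1$, the set $D_i$ suggests only indices $j\le i$. Hence $i=0$. Since $D_0$ contains no fact $(a^{n+1},0)$, every $j_m$ belongs to $\Gamma$. Then $(b^{j_m},0)\in U_{j_m}\subseteq D(X)$.

For fixed $m$ and almost all $p>m$, it follows that $b^{j_m}\notin L_{j_p}$, which means that $j_m\preceq j_p$. Passing to a subsequence, we may assume that $j_1\preceq j_2\preceq\cdots$. The prefixes of these nodes form an infinite path in $\Gamma$. If $n$ is the node after $j_m$ on this path, then $c^n\in L_{j_p}$ for all $p>m$. Thus $c^n\in X$, and so $(c^n,0)\notin U_{j_m}$. This proves (4).

Conversely, suppose that a path satisfies (4). Then $L_{n_r}\to X$, where

$$X=\{a\}^+\cup\{b^m\mid m\ge1\text{ is not on the path}\}\cup\{c^m\mid m\text{ is on the path}\}.$$

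The set $D_0\cap D(X)$ contains $A(0)$. It also contains every fact of $B_\Gamma(n_r)$ except $(c^{n_{r+1}},0)$. By (4), it suggests infinitely many $n_r$, so (C2) fails by $(*)$. The claim is proved.

(a) For the advisor $A_\Gamma$, our assumption forces $U_n=A_\Gamma(n)$ for $n\ge1$. These sets are computable, and (4) holds on every infinite path. By the claim and Corollary 3.2, the family is inferable from $A_\Gamma$ exactly when $\Gamma$ has no infinite path. A program for $A_\Gamma$ is obtained effectively from one for $\Gamma$, and each $A_\Gamma(i)$ contains at most one negative fact. This gives $\Pi^1_1$-hardness.

For the upper bound, being a program for an advisor of the required kind is an arithmetical property. Inferability says that there is a program such that every infinite sequence of facts satisfies an arithmetical condition. This is $\Pi^1_1$, since that class is closed under number quantifiers.

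(b) Choose a recursive tree $\Gamma$ whose unique infinite path $n_0,n_1,\ldots$ is Turing equivalent to $\emptyset^{(\alpha)}$, and use the advisor $B_\Gamma$. By the claim and the relativized Corollary 3.2, inference with oracle $Z$ is possible exactly when $Z$ computes finite sets $U_n$, for $n\ge1$, such that $A_\Gamma(n)\subseteq U_n\subseteq B_\Gamma(n)$ and

$$(c^{n_{r+1}},0)\in U_{n_r}\quad\text{for almost all }r. \tag{5}$$

If $Z$ computes the path, it computes such sets: start with $A_\Gamma(n)$, and add the required fact when $n$ is on the path.

Conversely, suppose that $Z$ computes sets for which (5) holds for all $r\ge r_0$. Start at $n_{r_0}$, and allow a step from $n$ to $m$ when $m\in\Gamma$ and $(c^m,0)\in U_n$. The reachable nodes form a finitely branching tree rooted at $n_{r_0}$, and $Z$ computes the complete list of nodes on each level. Its only infinite path is $n_{r_0},n_{r_0+1},\ldots$.

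By König's lemma, each node off this path has finitely many descendants. Hence for every level $s$ there is a later level all of whose nodes have the same ancestor on level $s$. That ancestor lies on the path. By searching for such a level, $Z$ computes the path. □

For recursive advisors, the criteria of Theorems 2.1 and 4.1 are arithmetical statements about the programs for the family and the advisor. A $\Pi^1_1$-complete set is not arithmetical, nor even $\Sigma^1_1$. So no criterion of either form can replace Theorem 3.1, even for nearly positive advisors.

Part (b) also contrasts with bounded omissions. For an r.e. advisor, the statement that a given finite set $T_i$ satisfies (2) for all $j$ is $\Pi^0_2$, so the oracle $\emptyset''$ can find such a subset of $E_i$ whenever one exists. By the relativized Theorem 4.1, if an r.e. advisor with bounded omissions permits inference with some oracle, it permits inference with $\emptyset''$.

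The role of the hypothesis "all positive data" is now visible. It confines the limit languages $X$ in the proof of Theorem 4.1 to $L_i$ itself, and a fixed bound on omissions confines them to finite variants of $L_i$. Without a bound, they can encode the infinite paths of an arbitrary recursive tree, and Theorem 3.1 takes the place of the telltale criterion.
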